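# A Cube Root Law for Tuning Free Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning free orthogonal matching pursuit (TF-OMP) keeps the OMP iterate at which the ratio of successive residual energies is smallest. With $n$ measurements, its existing guarantees need coefficients of order $\sqrt n$ noise standard deviations, whereas OMP with known sparsity needs only $\sqrt{\log n}$. We ask where TF-OMP stops between these scales, and answer the question for Gaussian designs. In this range, no signal with two or more nonzero entries is recovered below $n^{1/3}(\log n)^{-1/6}$. Signals with polynomially many nonzero entries of equal magnitude attain this bound. For equal magnitudes we find the limit law of the number of missed entries and an explicit series for the error probability. At a second, lower threshold, located with its exact constant, the output jumps from almost the whole support to a single index. At fixed signal to noise ratio (SNR), exact recovery holds up to sparsity of order $(n\log n)^{1/3}$ and no further.

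## I. Introduction

Let $y=X\beta+w$, where $X\in\mathbb R^{n\times p}$ is known and $w\sim\mathcal N(0,\sigma^2I_n)$. The vector $\beta$ has support $\mathcal I$ of size $k_0$ and smallest nonzero magnitude $\beta_{\min}$. Neither $k_0$ nor $\sigma$ is known. We call $\beta$ *flat* if its nonzero entries have equal magnitude. Put
$$a=\frac{\beta_{\min}}{\sigma},\qquad \lambda=\frac{a^3}{2n},\qquad L=\log n,\qquad \mathrm{SNR}=\frac{\|\beta\|^2}{n\sigma^2}.$$

The TF-OMP algorithm of Kallummil and Kalyani [1] estimates $\mathcal I$ by locating the deepest dip in the residual ratios of OMP. Write $\hat{\mathcal I}$ for its output, $PE=\mathbb P(\hat{\mathcal I}\ne\mathcal I)$ for its error probability, and $M=|\mathcal I\setminus\hat{\mathcal I}|$ for the number of missed indices. This article studies two questions.

**P1).** How large must $a$ be for the deepest dip to fall at iteration $k_0$?

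**P2).** Where does it fall when $a$ is smaller?

We work in the following setting.

**(S)** The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$ and independent of $w$. The signal is deterministic, with $k_0\ge2$. We have $n\le p\le n^{c_0}$ for a constant $c_0$. As $n\to\infty$, $k_0L/n\to0$ and $a^2/L\to\infty$.

Under (S), the first $k_0$ iterations of OMP are correct with probability tending to one. Any further error is therefore caused by the stopping rule.

### A. Contribution of this article

Theorem 1 shows that $PE\to1$ for every signal satisfying (S) with $\lambda\sqrt L\to0$. For flat signals with $k_0\to\infty$, Theorems 2 and 3 give three phases. Here $\theta_n=\lambda\sqrt{2\log\min(k_0,n^{1/3})}$, and the first two rows assume that $a$ outgrows every power of $\log n$.

| Regime | Output of TF-OMP |
|---|---|
| $\lambda k_0\le(1-\varepsilon)\sqrt{2\log k_0}$ | exactly one index |
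| $\lambda k_0\ge(1+\varepsilon)\sqrt{2\log k_0}$ and $\theta_n\to0$ | a proper subset of $\mathcal I$ of size $(1-o(1))k_0$ |
| $\theta_n\to\infty$ | exactly $\mathcal I$ |

We also determine $M$ to first order in the middle phase, and its limit law when $\theta_n$ has a finite positive limit.

### B. Notations used

The columns of $X$ are $x_i$, the Euclidean norm is $\|\cdot\|$, and $[k]=\{1,\dots,k\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. The $G_i$ are i.i.d. standard normal variables, and $\Gamma_j$ is the $j$th partial sum of i.i.d. unit exponentials. A subscript $(j)$ denotes the $j$th smallest member of a sample.

"W.h.p." means with probability tending to one. An $O(\cdot)$ or $o(\cdot)$ estimate of random quantities holds w.h.p., simultaneously over the indices concerned. The constant $C$ depends at most on $c_0$ and may change from line to line. We pass to subsequences to separate cases.

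### C. Organization of this article

Section II reviews earlier work and Section III explains the cube root. Sections IV, V and VI prove the three theorems. Section VII evaluates the limits numerically.

## II. TF-OMP: Prior art

OMP starts from $r^{(0)}=y$ and $\mathcal J^0=\emptyset$. Iteration $k$ forms $\mathcal J^k$ by adding the index that maximizes $|x_i^\top r^{(k-1)}|$. The new residual $r^{(k)}$ is the component of $y$ orthogonal to the selected columns. TF-OMP proceeds as follows.

- **Step 1:** Perform $k_{\max}=\lfloor n/2\rfloor$ iterations and record $t(k)=\|r^{(k)}\|^2/\|r^{(k-1)}\|^2$.
- **Step 2:** Let $k^*$ minimize $t(k)$ over $1\le k<k_{\max}$.
- **Step 3:** Return $\hat{\mathcal I}=\mathcal J^{k^*}$ and the least squares fit on this set.

### A. Guarantees for the smallest residual ratio

The rule was introduced in [1], extended to other greedy methods in [2], and studied as residual ratio minimization in [3]. These works treat deterministic designs with unit norm columns. Their sufficient conditions require a bound on $\|w\|$ of at most $\beta_{\min}/4$. In Gaussian noise this means $a\gtrsim4\sqrt n$. They identify a large dynamic range as the weakness of the rule and recommend it for flat signals. To our knowledge, the actual threshold has not been determined even for flat signals.

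### B. Other stopping conditions

Suitably stopped OMP succeeds with $a$ of order $\sqrt{\log p}$ on incoherent designs [4], [5] and on random designs [6]. Rules that compare a normalized correlation or residual drop with a threshold avoid the need for $\sigma$ [7]–[9].

We borrow three ideas. Restricting OMP to the true columns is the device of Tropp and Gilbert [10]. Identity (2) below underlies the Brownian motion analysis of Fletcher and Rangan [7]. Conditional Gaussian laws of the true columns given $y$ appear in the work of Joseph and Barron [11]. Our task differs from theirs in needing the spacings between the correlations of the last true columns selected.

## III. Residual ratios of a flat signal

This section is heuristic and is not used in the proofs. Take $\sigma=1$ and orthonormal true columns. OMP then selects them in decreasing order of $a+G_i$. When $j$ of them remain, the residual energy is about $n+ja^2$, and the next iteration removes $(a+G_{(j)})^2$. Hence
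$$\frac a2\log\big(1-t(k_0-j+1)\big)\approx\text{constant}+G_{(j)}-\lambda j.\tag{1}$$
TF-OMP maximizes the left side and misses $j-1$ indices. The shrinking residual favours the last true iteration, while the greedy ordering favours the first.

**Case 1: $\lambda k_0$ is small.** The largest $G_i$ wins, and $k^*=1$.

**Case 2: $\lambda k_0$ is large but $\lambda$ is small.** The maximum lies in the lower tail of the sample, away from $j=1$.

**Case 3: $\lambda$ exceeds the lowest spacings.** The maximum is at $j=1$ and recovery is exact.

On a Gaussian design, the remaining columns also contribute interference of variance about $ja^2/n$. Thus (1) can hold only for the last $n/a^2$ or so true iterations, and the columns left by then form a biased sample. Lemma 5 controls this bias. Since $n/a^2\approx n^{1/3}$ at the threshold, this explains the term $\min(k_0,n^{1/3})$ in $\theta_n$.

## IV. Analysis of TF-OMP for arbitrary signals

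**Theorem 1.** *Under (S), $\hat{\mathcal I}\subseteq\mathcal I$ w.h.p., and*
$$\mathbb P(\hat{\mathcal I}=\mathcal I)\le C\lambda\sqrt{L}+o(1).$$
*In particular, $PE\to1$ if $a=o\big(n^{1/3}(\log n)^{-1/6}\big)$.*

*Proof.* We first describe the OMP path. We then show that exact recovery requires a near tie between the last two true columns.

### A. The first $k_0$ iterations

By scaling and symmetry, take $\sigma=1$, $\mathcal I=[k_0]$ and $\beta_i=a_i>0$ on $\mathcal I$. Put $x_0=w/\sqrt n$ and $a_0=\sqrt n$. Then $y=\sum_{i=0}^{k_0}a_ix_i$, and the $x_i$ are i.i.d.

The *restricted run* is OMP modified to select the unselected true index with the largest signed correlation. When $j$ true indices remain, let $R_j$ be their set and $i_j$ the one selected next. Let $\Pi_j$ project onto the orthogonal complement of the columns already selected. Put $r_j=\Pi_jy$ and $e_j=r_j/\|r_j\|$. The projections are nested, so
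$$e_j^\top e_l=\|r_j\|/\|r_l\|>0\qquad(j\le l).\tag{2}$$

For $D\subseteq[k_0]$, the *$D$-barred run* uses the same $y$ but may not select indices in $D$. It is a function of $y$ and the true columns outside $D$. If $D\subseteq R_j$, it agrees with the restricted run down to stage $j$.

Define
$$v_j=1+\frac1n\sum_{i\in R_j}a_i^2,\qquad \kappa_j=\frac{\|r_j\|^2}{nv_j},\qquad \epsilon_j=\sqrt{\frac{(1+\min(j,k_0-j))L}{n}}.$$

**Lemma 1.** *The following hold w.h.p.*

**A1)** *$\kappa_j=1-(k_0-j)/n+O(\epsilon_j)$, and $x_i^\top\Pi_jx_l=\kappa_j\mathbf 1\{i=l\}+O(\epsilon_j)$ for $i,l\in R_j$.*

**A2)** *For $j\le j'$, $i,l\in R_j\cup\{0\}$ and $u\in\{r_j,\ r_{j'}-r_j\}$,*
$$|(a_lx_i-a_ix_l)^\top u|\le C(a_i+a_l)\sqrt{L/n}\,\|u\|.$$

**A3)** *For $k\le n/2$ and $i\notin\mathcal I\cup\mathcal J^k$, we have $|x_i^\top r^{(k)}|\le C\sqrt{L/n}\,\|r^{(k)}\|$. The component of $x_i$ orthogonal to the columns in $\mathcal J^k$ has norm at least $1/2$.*

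*Proof.* Replace $R_j$ by a fixed set $R$ of size $j$. The corresponding projection has rank $n-k_0+j$ and is independent of the $x_i$ with $i\in R\cup\{0\}$. Chi square concentration and polarization give A1) for $R$, with failure probability at most $n^{-10(1+\min(j,k_0-j))}$. A union bound over $j$ and the at most $n^{\min(j,k_0-j)}$ sets proves A1).

For A2), let $D=\{i,l\}\setminus\{0\}$. The Gaussian vector $a_lx_i-a_ix_l$ is uncorrelated with $y$ and with the true columns outside $D$. It is therefore independent of the $D$-barred run. Apply the Gaussian tail bound to the vectors $u$ of that run, and take a union bound over polynomially many choices.

For A3), argue in the same way with OMP run on $y$ after deleting column $i$. That run is independent of $x_i$, agrees with OMP until $i$ is selected, and leaves at least $n/2$ dimensions. ∎

Let
$$\rho_j=\frac{x_{i_j}^\top r_j}{\|\Pi_jx_{i_j}\|\,\|r_j\|},\qquad\text{so that}\qquad \|r_{j-1}\|^2=(1-\rho_j^2)\|r_j\|^2.$$

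**Lemma 2.** *W.h.p., OMP agrees with the restricted run for $k_0$ iterations, and both $a_{i_1}$ and $x_{i_1}^\top r_1$ equal $(1+o(1))a$. Moreover $k^*\le k_0$, every $\rho_j$ is positive, and*
$$M+1=\arg\max_{1\le j\le k_0}\rho_j.$$

*Proof.* Since $y^\top r_j=\|r_j\|^2$, every $i\in R_j$ satisfies
$$nv_j\,x_i^\top r_j-a_i\|r_j\|^2=\sum_{l\in R_j\cup\{0\}}a_l(a_lx_i-a_ix_l)^\top r_j.\tag{3}$$
In this sum, $\sum a_l^2=nv_j$ and $\sum a_l\le\sqrt{(k_0+1)nv_j}$. Hence A1), A2) and $k_0L=o(n)$ give
$$x_i^\top r_j=(1+o(1))a_i+O(\sqrt{v_jL}).$$

Let $A_j=\max_{i\in R_j}a_i$. By (S), $v_jL\le L+k_0LA_j^2/n=o(A_j^2)$. So the largest true correlation is $(1+o(1))A_j$, and any negative one has size $o(A_j)$. While the two runs agree, A3) bounds the correlations outside $\mathcal I$ by $o(A_j)$. By induction they agree throughout, and $a_{i_j}=(1+o(1))A_j$. Applying this at the stage where amplitude $a$ is selected gives $a_{i_1}=(1+o(1))a$.

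It follows that $\rho_1^2=(1+o(1))a^2/(n+a^2)$, which is much larger than $L/n$. By A3), $1-t(k)=O(L/n)$ for $k_0<k\le k_{\max}$. Hence $k^*\le k_0$. ∎

### B. A necessary condition for exact recovery

We may assume $\lambda\le1$. Exact recovery requires $\rho_2\le\rho_1$, which gives $\|r_2\|/\|r_1\|=1+O(a^2/n)$. By A1) it then gives
$$x_{i_2}^\top r_2\le x_{i_1}^\top r_1\Big(1+O\big(a^2/n+\sqrt{L/n}\big)\Big).$$
Also
$$x_{i_1}^\top(r_2-r_1)=x_{i_2}^\top r_2\,\frac{x_{i_1}^\top\Pi_2x_{i_2}}{\|\Pi_2x_{i_2}\|^2}=O(a\sqrt{L/n}).$$
Outside an event of probability $o(1)$, exact recovery thus implies the following, with $\delta=C(\lambda+a\sqrt{L/n})$.

**E1).** $a_{i_1}^2\le n$ and $\|r_2\|^2\ge n/2$.

**E2).** $0\le(x_{i_2}-x_{i_1})^\top r_2\le\delta$.

Fix $l\in[k_0]$, and condition on $y$ and the other true columns. This fixes the $\{l\}$-barred run. The column $x_l$ is a fixed vector plus $g/\sqrt{n+a_l^2}$, where $g$ is standard Gaussian. Condition also on the part of $g$ orthogonal to the vector $e_2$ of that run, and put $\zeta=g^\top e_2$.

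The event $\{i_1=l\}$ says that $l$ loses at every stage $j\ge2$. By (2), each loss is an upper bound on $\zeta$. So this event has the form $\{\zeta<T_l\}$. By E1) and E2), $\zeta$ lies within $2\delta$ of the bound from stage 2, which is at least $T_l$. Hence $T_l-2\delta\le\zeta<T_l$.

If $T_l\ge-2\sqrt L$, the inequality $\phi(z)\le(1+\max(-z,0))\Phi(z)$ bounds the probability of this interval by $C\delta\sqrt L\,\Phi(T_l)$. Otherwise the probability is at most $n^{-2}$. Finally, $\sum_l\mathbb E\Phi(T_l)=\sum_l\mathbb P(i_1=l)=1$. Therefore
$$\mathbb P(\hat{\mathcal I}=\mathcal I)\le C\delta\sqrt L+o(1)\le C\lambda\sqrt L+o(1),$$
where the last step uses $a\le(2n)^{1/3}$. This proves Theorem 1. ∎

*Remark 1.* The loss is not forced by ignorance of $k_0$ and $\sigma$. The proof of Lemma 2 shows that the last $k\le k_{\max}$ with $1-t(k)>CL/n$ equals $k_0$ w.h.p. throughout (S). This is a thresholding rule of the type in [9]. The cube root is the cost of using the *deepest* dip.

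## V. Exact recovery of flat signals

Call $\pi\in[j-1]^{j-1}$ a *parking function* if $\pi_{(l)}\le l$ for every $l$. Define
$$Q_j(q)=\sum_{\pi}q^{\binom j2-\sum_l\pi_l},$$
where the sum is over these functions. Thus $Q_1=Q_2=1$ and $Q_3=2+q$. These polynomials also enumerate labelled trees by inversions [12].

**Theorem 2.** *Assume (S), and let $\beta$ be flat.*

*(a) Let $k_0$ be fixed. Then $PE\to1$ if $\lambda\to0$, and $PE\to0$ if $\lambda\to\infty$. If $\lambda\to\lambda_0\in(0,\infty)$, then $M+1$ converges in law to $\arg\max_{j\le k_0}(G_{(j)}-\lambda_0j)$, for a sample of size $k_0$.*

*(b) Let $k_0\to\infty$ and $\theta_n=\lambda\sqrt{2\log\min(k_0,n^{1/3})}\to\theta$. Then $PE\to1$ if $\theta=0$, and $PE\to0$ if $\theta=\infty$. If $0<\theta<\infty$, then $M+1$ converges in law to $\arg\max_{j\ge1}(\log\Gamma_j-\theta j)$, and*
$$PE\to\sum_{j\ge1}q^{j(j+1)/2}(1-q)^{j-1}Q_j(q),\qquad q=e^{-\theta}.\tag{4}$$

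*Proof.* We localize the dip, reduce the last true iterations to sorting, and then analyse the sample being sorted.

### A. Localizing the dip

Now $v_j=1+ja^2/n$. Put
$$\xi_i=x_i-aw/n,\qquad S_j=a\log(\sqrt n\,\rho_j/a).$$
The index $i_j$ maximizes $\xi_i^\top r_j$ over $R_j$. By Lemma 2, $M+1$ maximizes $S_j$.

**Lemma 3.** *For flat signals satisfying (S), $M\le C\sqrt L/\lambda$ w.h.p.*

*Proof.* The term $l=0$ in (3) is $n\xi_i^\top r_j$. Bounding the other terms by A2) gives
$$b_j:=x_{i_j}^\top r_j-a\kappa_j=\frac{\xi_{i_j}^\top r_j}{v_j}+O\Big(\frac{v_j-1}{v_j}\sqrt{v_jL}\Big).\tag{5}$$
A2) with $l=0$ gives $|\xi_i^\top r_j|\le C(1+a/\sqrt n)\sqrt{v_jL}$. Hence $b_j=O(\sqrt{v_jL})=o(a)$.

By A1), the denominator of $\rho_j$ is $\kappa_j\sqrt{nv_j}\,(1+O(\epsilon_j))$. Therefore
$$S_j=-\frac a2\log v_j+a\log\Big(1+\frac{b_j}{a\kappa_j}\Big)+O(a\epsilon_j).\tag{6}$$
Since $a\epsilon_j\le\sqrt{2v_jL}$, the last two terms are $O(\sqrt{v_jL})$.

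Suppose $j\ge2$ and $S_j\ge S_1$. Then $a\log(v_j/v_1)\le C\sqrt{v_jL}=o(a)$. As $v_j/v_1\ge(n+2a^2)/(n+a^2)$, this forces $a^2\le n$ and $v_j\le3$. It follows that $\log(v_j/v_1)\ge(j-1)a^2/(3n)$, and so $\lambda(j-1)\le C\sqrt L$. ∎

### B. Reduction to sorting

Lemmas 4 and 5 assume (S), a flat signal, and
$$\lambda\le L,\qquad \log a/\log L\to\infty.\tag{7}$$
Define
$$N=\min\big(k_0,\lfloor n/(a^2L^5)\rfloor\big),\qquad Z_i=\xi_i^\top r_N\quad(i\in R_N).$$
By A2), $Z_i=O(\sqrt L)$. If $N<k_0$, then $N\ge n^{1/3-o(1)}$ and $\lambda N\sim a/(2L^5)$. Lemma 3 then gives $M+1\le N$ w.h.p. The same bound is immediate if $N=k_0$.

**Lemma 4.** *The following hold.*

**B1)** *$S_j=Z_{(j)}-(1+o(1))\lambda j+o(L^{-1/2})$ for $1\le j\le N$.*

**B2)** *If $N=k_0$, then for $1\le l<k_0$,*
$$S_{k_0}-S_{k_0-l}=Z_{(k_0)}-Z_{(k_0-l)}-(1+o(1))\lambda l+o(L^{-1/2}).$$

**B3)** *If $N=k_0$, there is a coupling with $Z_i=G_i+o(L^{-1/2})$.*

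*Proof.* For $j\le N$ we have $v_j=1+O(L^{-5})$ and $\kappa_j=1+o(1/L)$. By (5) and (7), the middle term of (6) equals $\xi_{i_j}^\top r_j+o(L^{-1/2})$.

Each true iteration removes energy at most $2a^2$. So $\|r_N-r_j\|^2\le2Na^2\le2n/L^5$, and A2) gives
$$|\xi_i^\top r_j-Z_i|\le\eta:=CL^{-2}\qquad(i\in R_j,\ j\le N).$$
The set $R_j$ contains an index with $Z_i\ge Z_{(j)}$. Hence $\xi_{i_j}^\top r_j\ge Z_{(j)}-\eta$.

Among $i_N,\dots,i_j$, some $i_l$ has $Z_{i_l}\le Z_{(j)}$. The index $i_j$ was available at stage $l$, so $Z_{i_j}\le Z_{(j)}+2\eta$. Hence $\xi_{i_j}^\top r_j\le Z_{(j)}+3\eta$.

Finally, write $\nu_j=1+\min(j,k_0-j)$. Then $(a\epsilon_j)^2=(2L^{3/2}/a)\,\lambda\nu_jL^{-1/2}$, so $a\epsilon_j=o(\lambda\nu_j+L^{-1/2})$. Altogether,
$$S_j=Z_{(j)}-\frac a2\log v_j+o(\lambda\nu_j+L^{-1/2}).$$
The increments of $\frac a2\log v_j$ equal $(1+o(1))\lambda$ for $j\le N$. This proves B1) and B2).

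If $N=k_0$, then $r_N=y$, and the $\xi_i$ are jointly independent of $y$. The variables $\sqrt n\,\xi_i^\top y/\|y\|$ are centred Gaussian with covariance $\mathbf 1\{i=l\}+a^2/n$. They can be represented as $G_i+aG_0/\sqrt n$. Since $\|y\|/\sqrt n=1+o(1/L)$, B3) follows. ∎

### C. Lower tail of the surviving columns

The next lemma says that the lowest $Z_i$ are spaced like those of $N$ independent normal variables, despite the earlier greedy selections.

**Lemma 5.** *Let $\alpha\to\infty$, with $\alpha^2/\log L\to\infty$ if $N<k_0$. Let $\mathcal K\subseteq[N]$ be a deterministic set on which $2\log(N/j)=(1+o(1))\alpha^2$. There is a coupling such that*
$$\alpha(Z_{(j)}-Z_{(l)})=(1+o(1))\log(\Gamma_j/\Gamma_l)+o(1)\qquad(j,l\in\mathcal K).$$

*Proof.* It suffices to construct variables $W_i$, i.i.d. uniform variables $U_i$, a random distribution function $F$ and a number $\tau=o(\alpha)$ with the following properties w.h.p.

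**C1)** $Z_i=W_i+o(L^{-1/2})$ and $F(W_i)=(1+o(1))U_i$.

**C2)** $F\ge\Phi$, and $z-\tau\le F'(-z)/F(-z)\le z+1$ for $z\ge\tau$.

To see this, write $U_{(j)}=\Gamma_j/\Gamma_{N+1}$. By monotonicity, C1) holds for the order statistics too. Since $\sup_j|\log(\Gamma_j/j)|$ is almost surely finite,
$$-\log F(W_{(j)})=(1+o(1))\alpha^2/2\qquad(j\in\mathcal K).$$
C2) gives $\Phi(-z)\le F(-z)\le e^{-(z-\tau)^2/2}$ for $z\ge\tau$. Thus $W_{(j)}=-(1+o(1))\alpha$ on $\mathcal K$. Between these points, $(\log F)'=(1+o(1))\alpha$. Integrating, and using $\alpha=O(\sqrt L)$, gives the lemma.

If $N=k_0$, use B3) and take $W_i=G_i$, $F=\Phi$ and $\tau=0$. From now on let $N<k_0$.

**Step 1: most survivors are not far below zero.** Let $N'=\min(k_0,\lceil NL^6\rceil)$. Using the $\{i\}$-barred run, define
$$f_i=e_N-(e_N^\top e_{N'})e_{N'}\ \text{ if }N'<k_0,\qquad f_i=e_N\ \text{ otherwise}.$$
Given $y$ and the other true columns, $\xi_i\sim\mathcal N(0,v_1I_n/n)$, and $x_i$ equals $\xi_i/v_1$ plus a fixed vector. The event $\{i\in R_{N'}\}$ depends only on the products $\xi_i^\top e_l$ with $l>N'$. By (2), those $e_l$ are orthogonal to $f_i$. The event is therefore conditionally independent of $\xi_i^\top f_i$.

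Since $v_1\le2$ and $\|f_i\|\le1$, the expected number of $i\in R_{N'}$ with $\sqrt n|\xi_i^\top f_i|>6\sqrt{\log L}$ is at most $2N'L^{-9}=o(N)$. For $i\in R_N$,
$$Z_i=\|r_N\|\,\xi_i^\top f_i+\frac{\|r_N\|^2}{\|r_{N'}\|^2}\,\xi_i^\top r_{N'},$$
with the last term absent if $N'=k_0$. When present, it is $O(\sqrt{L/v_{N'}})=O(1)$ by A2), because $v_{N'}\ge L/2$. Markov's inequality now gives
$$Z_{(\lceil N/4\rceil)}\ge-C\sqrt{\log L}\quad\text{w.h.p.}\tag{8}$$

**Step 2: splitting the noise makes the survivors independent.** Write $w=w_1+\dots+w_N$, with $w_i$ i.i.d. $\mathcal N(0,I_n/N)$ and independent of $X$. The vectors $\tilde w_i=w_i-w/N$ are independent of $(X,w)$. For $i\le N$ put
$$u_i=ax_i+w_i,\qquad g_i=\sqrt{n/v_N}\,\big(x_i-aNw_i/n\big).$$
Let $\mathcal F$ be generated by $u_1,\dots,u_N$ and $x_{N+1},\dots,x_{k_0}$. Computing covariances shows that the $g_i$ are i.i.d. with the standard Gaussian law $\gamma$ and are independent of $\mathcal F$. Also
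$$x_i=\frac{g_i}{\sqrt{nv_N}}+\frac{aN}{nv_N}u_i.$$

The $[N]$-barred run is $\mathcal F$-measurable. In that run, let $c_l$ be the product of $e_l$ with the column selected at stage $l$. Up to a null set, the event $\mathcal E=\{R_N=[N]\}$ is $\bigcap_{i\le N}\{g_i\in K_i\}$, where
$$K_i=\{g:\ g^\top e_l<d_{il}\text{ for }N<l\le k_0\},\qquad d_{il}=\sqrt{nv_N}\,c_l-\frac{aN}{\sqrt{nv_N}}\,u_i^\top e_l.$$

Condition on $\mathcal E$ for the rest of the proof. By symmetry among the true columns, this changes neither the joint law of the $S_j$ and $Z_{(j)}$ nor the probabilities of the earlier estimates. Given $\mathcal F$, the $g_i$ are now independent with laws $\gamma(\cdot\mid K_i)$. Let $W_i=g_i^\top e_N$, and let $F_i$ be its conditional distribution function. Then the $U_i=F_i(W_i)$ are i.i.d. uniform.

We have $\tilde w_i^\top e_l=O(\sqrt{L/N})$ by independence, and $(x_i-x_{i'})^\top e_l=O(\sqrt{L/n})$ by A2). Since $Na^2/n\le L^{-5}$, it follows that
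$$W_i=\frac{Z_i}{v_N\sqrt{\kappa_N}}+O(L^{-2})=Z_i+o(L^{-1/2}),\qquad d_{il}-d_{i'l}=O(L^{-2}).\tag{9}$$

The density of $F_i$ is $\phi(z)H_i(z)/\gamma(K_i)$, where $H_i(z)$ is the Gaussian measure of the slice $\{g\perp e_N:\ g+ze_N\in K_i\}$. By (2), $H_i$ is nonincreasing, so $F_i\ge\Phi$. It is also log-concave, because marginals of log-concave functions are log-concave [13].

**Step 3: the survivors have nearly the same law.** Group the stages $N\le l\le k_0$ by the value of $\lfloor\log_2\|r_l\|\rfloor$. By A1) there are $O(L)$ groups. Choose one $e_l$ from each group, and let $h$ be $CL^{-2}$ times their sum. By (2), $h^\top e_l\ge CL^{-2}/2$ for every $l\ge N$. For large enough $C$, (9) gives
$$K_{i'}-h\subseteq K_i\ \text{ for all }i,i',\qquad \|h\|=O(1/L).$$

For a Borel set $B$, $\gamma(B-h)=\int_Be^{g^\top h-\|h\|^2/2}\,d\gamma$. Outside a set of measure $e^{-\Omega(L^{3/2})}$ we have $|g^\top h|\le L^{-1/4}$. Hence
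$$\gamma(B-h)\ge(1-o(1))\gamma(B)\qquad\text{whenever }\gamma(B)\ge n^{-O(1)}.\tag{10}$$

Before conditioning, $\mathbb P(\mathcal E\mid\mathcal F)=\prod_i\gamma(K_i)$ and $\mathbb P(\mathcal E)\ge k_0^{-N}$. Therefore
$$\mathbb P\big(\max_i\gamma(K_i)<1/n\ \big|\ \mathcal E\big)\le(k_0/n)^N\to0.$$
By (10), $\gamma(K_i)=(1+o(1))\gamma(K_1)\ge1/(2n)$ for all $i$.

Now apply (10) to $B=K_{i'}\cap\{g^\top e_N\le z\}$. This set has measure at least $\Phi(z)/(2n)$, and $B-h\subseteq K_i\cap\{g^\top e_N\le z\}$. Thus $F_i(z)=(1+o(1))F_1(z)$ for $z\ge-C\sqrt L$. All the $W_i$ lie in this range w.h.p., so C1) holds with $F=F_1$.

**Step 4: the lower tail is nearly Gaussian.** By (8) and C1), $F(-s)\le1/2$ w.h.p. for $s=C\sqrt{\log L}$. Let $d\ge0$ be the right derivative at $-2s$ of the convex function $-\log H_1$. Then
$$\tfrac12H_1(-2s)\Phi(-2s)\le\tfrac12\gamma(K_1)\le\int_{-s}^\infty\phi H_1\le H_1(-2s)e^{-ds}.$$
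For large $n$ this gives $d\le3s$. Take $\tau=3s$, which is $o(\alpha)$. For $z\ge\tau$,
$$\frac{F(-z)}{F'(-z)}=\int_0^\infty e^{-z\omega-\omega^2/2}\,\frac{H_1(-z-\omega)}{H_1(-z)}\,d\omega.$$
The last fraction lies between $1$ and $e^{\tau\omega}$. So the integral lies between $1/(z+1)$ and $1/(z-\tau)$. This proves C2). ∎

### D. The limiting error probability

We now finish the proof of Theorem 2. If $\lambda<1/L$, Theorem 1 gives $PE\to1$. If $\lambda>L$, Lemma 3 gives $PE\to0$. We may therefore assume $1/L\le\lambda\le L$. Then $a=n^{1/3+o(1)}$, condition (7) holds, and $\log N\sim\log\min(k_0,n^{1/3})$.

Part (a) follows from B1) and B3).

For part (b), take $\alpha=\sqrt{2\log N}$, so that $\lambda\alpha\to\theta$. For $2\le j\le\alpha^3$, B1) and Lemma 5 give
$$\alpha(S_j-S_1)=(1+o(1))\log(\Gamma_j/\Gamma_1)-(1+o(1))\lambda\alpha(j-1)+o(1).\tag{11}$$
If $\theta=0$, this shows that $S_2>S_1$ w.h.p.

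Let $\theta>0$. We have $\max_i|Z_i|=O(\alpha)$, by B3) if $N=k_0$ and by A2) otherwise. So B1) excludes every $j>\alpha^3$. Since $\log\Gamma_j=o(j)$ almost surely, (11) shows that the maximizer is bounded in probability. It equals 1 w.h.p. if $\theta=\infty$. For finite $\theta$, it converges in law to the almost surely unique maximizer of $\log\Gamma_j-\theta j$.

To compute the error probability, put $Y_l=\log(\Gamma_{l+1}/\Gamma_1)$. The increments $Y_l-Y_{l-1}$ are independent exponentials of rate $l$ [14]. In the limit, an error occurs exactly when $Y_j>\theta j$ for some $j$. Multiplying the densities and symmetrizing, the probability that this first happens at $j$ is
$$e^{-\theta j^2}\int_{\{s\in[0,\infty)^{j-1}:\ s_{(l)}<\theta l\ \forall l\}}e^{s_1+\dots+s_{j-1}}\,ds.$$
The domain is the disjoint union of the cubes $\prod_l[\theta(\pi_l-1),\theta\pi_l)$ over parking functions $\pi$. Each cube contributes $(1-q)^{j-1}q^{-\sum_l\pi_l}$ to the integral. Summing over $\pi$ and $j$ gives (4). This proves Theorem 2. ∎

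**Corollary 1.** *Assume (S), let the SNR be a positive constant, and suppose that*
$$\frac{k_0}{\mathrm{SNR}\,(n\log n)^{1/3}}\to c.$$
*If $c=\infty$, then $PE\to1$ for every signal. For flat signals, $PE\to0$ if $c=0$, and (4) holds with $\theta=(6c^3)^{-1/2}$ if $0<c<\infty$.*

*Proof.* We have $\lambda\le\frac12\sqrt{n\,\mathrm{SNR}^3/k_0^3}$, with equality for flat signals. Apply Theorems 1 and 2. ∎

*Remark 2.* At fixed SNR, the sufficient conditions in [1]–[3] allow only bounded $k_0$. OMP with known $k_0$ recovers flat signals for all $k_0=o(n/\log n)$. Corollary 1 places TF-OMP polynomially far from both.

*Remark 3.* If $k_0$ is at least a fixed positive power of $n$, the thresholds in Theorems 1 and 2 have the same order. No other choice of magnitudes improves on the flat signal by more than a constant factor in $a$.

## VI. Missed discoveries below the threshold

**Theorem 3.** *Assume (S). Let $\beta$ be flat, $k_0\to\infty$ and $\log a/\log L\to\infty$. Fix $0<\varepsilon<1$.*

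*(a) If $\lambda k_0\le(1-\varepsilon)\sqrt{2\log k_0}$, then $k^*=1$ w.h.p.*

*(b) If $\lambda k_0\ge(1+\varepsilon)\sqrt{2\log k_0}$, then $M/k_0\to0$ in probability. If in addition*
$$m:=\frac1{\lambda\sqrt{2\log\min(\lambda k_0,a)}}\to\infty,$$
*then $M/m\to1$ in probability.*

*Proof.* (a) Put $\alpha=\sqrt{2\log k_0}$. Condition (7) holds. Also $k_0a^2L^5/n=2\lambda k_0L^5/a\to0$, so $N=k_0$. By B2) and B3), it suffices to compare $\Delta_l=G_{(k_0)}-G_{(k_0-l)}$ with $(1+o(1))\lambda l+o(1/\alpha)$. Standard facts about normal order statistics cover three ranges.

- For $1\le l\le\sqrt{k_0}$, we have $\alpha\Delta_l\ge\alpha\Delta_1$, which converges in law to a unit exponential. Meanwhile $\alpha\lambda l\to0$.
- For $\sqrt{k_0}<l\le k_0/5$, we have $\Delta_l\ge(1-2^{-1/2}-o(1))\alpha$, while $\lambda l\le\alpha/5$.
- For $l>k_0/5$, we have $\Delta_l\ge(1-o(1))\alpha$, while $\lambda l\le(1-\varepsilon)\alpha$.

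Hence $S_{k_0}$ is the largest score w.h.p., which means $k^*=1$.

(b) Suppose first that $m$ is bounded. Either $\lambda\ge1$, or $\min(\lambda k_0,a)\le2\min(k_0,n^{1/3})$. In both cases $\theta_n$ is bounded away from zero. By Theorem 2, $M$ is bounded in probability.

Now let $m\to\infty$. Then $\lambda\to0$ and $m=o(k_0)$. Put $\alpha=1/(\lambda m)$ and $j_0=\lceil m\rceil$. By (7), $\alpha^2\sim2\log(\lambda N)\to\infty$. If $N<k_0$, then $\alpha^2\sim2\log a$, which is much larger than $\log L$.

We first find $j_+$ such that $M+1\le j_+$ w.h.p. and $2\log(N/j_+)\sim\alpha^2$. If $N<k_0$, Lemma 3 allows $j_+=C\sqrt L/\lambda$.

If $N=k_0$, take $j_+=8\alpha/\lambda$. Here $G_{(j_0)}=-(1+o(1))\alpha$, so B1) and B3) give $S_{j_0}\ge-2\alpha$. For $j_+<j\le(1-\varepsilon/4)k_0$, the value $G_{(j)}$ is bounded above by a constant depending on $\varepsilon$. Thus $S_j\le-4\alpha$ in that range. For larger $j$,
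$$S_j\le(1+o(1))\sqrt{2\log k_0}-(1-\varepsilon/4-o(1))\lambda k_0\le-\varepsilon\lambda k_0/5.$$
This is below $-2\alpha$, because $\alpha=o(\lambda k_0)$. So $j_+$ has the required properties.

Lemma 5 now applies on $m/10\le j\le j_+$, where $\Gamma_j=(1+o(1))j$. With $\omega=j/m$, it gives
$$\alpha(S_j-S_{j_0})=\log\omega-\omega+1+o(\omega).$$
For $j<m/10$, monotonicity of $Z_{(j)}$ gives $\alpha(S_j-S_{j_0})\le1-\log10+o(1)<0$. The function $\log\omega-\omega+1$ has its unique maximum at $\omega=1$ and decreases linearly at infinity. Hence $(M+1)/m\to1$ in probability. ∎

*Remark 4.* Each missed index adds $a^2\sigma^2$ to the squared estimation error. Fix the SNR and let $k_0=n^\nu$ with $1/3<\nu<1$. By Theorem 3(b), the squared error of TF-OMP on a flat signal is w.h.p. at least $n^{(1-\nu)/2-o(1)}$ times the oracle level $k_0\sigma^2$. This happens although the fraction of missed indices tends to zero.

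## VII. Numerical illustration

The values below come from the limit formulas. They are not simulations, and no finite sample accuracy is claimed.

| $\theta$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Limit of $PE$ in (4) | 0.72 | 0.40 | 0.14 | 0.018 |

For $k_0=2$, Theorem 2(a) gives $PE\to2\Phi(-\lambda_0/\sqrt2)$. Take $n=10^4$ and two coefficients of size $20\sigma$. Then $\lambda=0.4$ and the formula gives $0.78$.

By contrast, the Gaussian experiment of [1] with $k_0=10$ and an SNR of 10 dB has $\lambda\ge5$ once $n\ge100$. It lies on the favourable side of the threshold, which is consistent with the good performance reported there.

## VIII. Conclusion and future research

On Gaussian designs, the location of the smallest residual ratio for a flat signal is governed by $\beta_{\min}^3/(n\sigma^3)$. As this quantity grows, TF-OMP returns one index, then almost all of the support, and finally the exact support. The cube root requirement for exact recovery applies to every signal in the setting (S).

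The proofs use Gaussian columns in an essential way, and we have not treated structured or exactly normalized designs. Theorem 3 also leaves out polylogarithmic $a$. The robust regression method TF-GARD of [1] uses the same selection rule, so it is natural to ask whether outliers of equal size obey the same law.

## References

[1] S. Kallummil and S. Kalyani, "Tuning free orthogonal matching pursuit," arXiv:1703.05080, 2017.

[2] S. Kallummil and S. Kalyani, "Signal and noise statistics oblivious sparse reconstruction using OMP/OLS," arXiv:1707.08712, 2017.

[3] S. Kallummil and S. Kalyani, "High SNR consistent compressive sensing without signal and noise statistics," arXiv:1811.07131, 2018.

[4] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] C. Amiraz, R. Krauthgamer and B. Nadler, "Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise," arXiv:1905.12347, 2019.

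[6] A. Joseph, "Variable selection in high-dimension with random designs and orthogonal matching pursuit," *J. Mach. Learn. Res.*, vol. 14, 2013.

[7] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[8] D. Vats and R. G. Baraniuk, "Path thresholding: Asymptotically tuning-free high-dimensional sparse regression," in *Proc. AISTATS*, 2014.

[9] S. Kallummil and S. Kalyani, "Signal and noise statistics oblivious orthogonal matching pursuit," in *Proc. ICML*, 2018.

[10] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[11] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] G. Kreweras, "Une famille de polynômes ayant plusieurs propriétés énumératives," *Period. Math. Hungar.*, vol. 11, 1980.

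[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[14] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, 1953.
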